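# Causal Order from Noisy Discrete Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a system of undirected mechanisms must have a causal order. Consider $n$ non-vacuous implicit equations in $n$ finite-valued variables, with independent errors. Suppose that each equation may, with arbitrarily small positive probability, read its variables through any relabeling of their values. We prove that such a system almost surely has a unique solution if and only if it can be solved one equation at a time. Each step fixes one variable or one parity of binary variables, and the order may depend on earlier outcomes. If no equation can switch the non-binary variable that it controls, the system is a Bayesian belief network with a fixed graph, after a linear change of the binary variables. We also prove an ordering theorem for shift noise on any finite abelian group, with one equation for each prime factor of the group's order, counted with multiplicity. It is a counterpart, for intersections, of the factorization theorem of Hajós and Rédei.

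## 1 INTRODUCTION

A law relating several quantities does not say which of them is the effect. Simon (1953) proposed that the asymmetry comes from the system in which the law is embedded. Druzdzel and Simon (1993) carried this proposal over to Bayesian belief networks (BBNs). They represented every discrete BBN by $n$ equations with independent errors and showed that Simon's causal ordering recovers its graph. They dismissed the converse, because equations can contain feedback, and they took acyclicity as an assumption.

This leaves a question at the center of the mechanism-based view. What property of symmetric mechanisms would force them to act as functions, one after another?

Later work shows that unique solvability is not enough. Neal (2000) gave a discrete system with independent errors and a unique solution that violates d-separation. Baumeler and Wolf (2016) required consistency under arbitrary local operations, with inputs and outputs given in advance. Even this admits processes in which no party comes first, once there are three parties (see also Dourdent *et al.*, 2025). The current theory of implicit equations (Blom *et al.*, 2021; Mooij, 2026) assumes that each of Simon's blocks is uniquely solvable and leaves the inside of a block unordered. Ferradini *et al.* (2026) start from undirected tensor networks, and their general construction yields a possibly cyclic causal model for every choice of directions.

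We show that two conditions, added to unique solvability, do force an order on finite variables. The first is Simon's count: there are as many mechanisms as variables. The second is that the connections between mechanisms and variables are noisy, so that each mechanism occasionally reads values through a permutation. Neither condition mentions inputs, outputs, or time. The equations need not be solvable for any variable. Theorem 1 says that the mechanisms nevertheless act in sequence, each fixing one quantity.

The resulting process can differ from a BBN on the original variables in two ways. The quantity fixed may be a parity of binary variables, and a mechanism may switch the variable that it controls. Both can occur. Theorem 3 gives a BBN with a fixed graph, after a linear change of the binary variables, when switching is excluded. This covers all binary systems and all systems written with one explicit equation for each variable.

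Theorem 2 treats noise that only shifts the state within a finite abelian group. No variables are specified, and the quantities that the mechanisms fix are part of the conclusion. The theorem amounts to the following statement:

> *Let the order of a finite abelian group be a product of $n\ge1$ primes. If $n$ proper subsets have exactly one common point however they are translated, then one of them is a coset of a subgroup of prime index.*

Rédei (1965), extending Hajós (1941), proved that a factorization of such a group into sets of prime size has a coset among its factors. The two statements coincide for $n=2$. For larger $n$, ours concerns intersections of large sets, whereas Rédei's concerns sums of small ones. A result in a similar spirit is the classification of generic polynomial systems with a single solution (Esterov & Gusev, 2015).

Section 2 defines the systems and gives examples. Section 3 proves the three theorems. The proofs use Hajós's theorem and the direction theorem of Rédei and Megyesi, both stated where they are needed.

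## 2 SYSTEMS OF MECHANISMS

### 2.1 NOISY EQUATIONS

We consider two kinds of finite state space $X$. Each has a dimension $n$ and a group $\Gamma$ of *relabelings* that acts transitively on it.

A *nominal space* is a product $X=D_1\times\dots\times D_n$ with $|D_j|\ge2$. A relabeling permutes the values of each variable separately. We write $B$ for the set of binary variables and $Q$ for the rest. The binary part of a state is a vector $b\in\mathbb F_2^B$. A vector $\beta\in\mathbb F_2^B$ defines the *parity* $\beta\cdot b$.

An *additive space* is a finite abelian group $G$. Its relabelings are the translations. Its dimension is the number of prime factors of $|G|$, counted with multiplicity. For example, $n$ variables with prime numbers of values, subject to cyclic shifts, form an additive space of dimension $n$.

For each value of its error, an equation
$$f_i(x,\mathcal E_i)=0$$
singles out a subset of $X$. Only the family of subsets that occur with positive probability matters for solvability.

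**Definition 1 (noisy mechanism)** *A noisy mechanism is a non-empty family of proper subsets of $X$ that is invariant under $\Gamma$. A system of noisy mechanisms is* determinate *if every choice of one member from each mechanism has exactly one common point.*

With independent errors, determinacy means that the solution almost surely exists and is unique. Invariance holds if the equation has the form $f_i(\pi_i(x),\mathcal E_i')=0$, where $\pi_i$ is independent of $\mathcal E_i'$ and takes every value in $\Gamma$ with positive probability. The identity may have probability as close to one as we like. We use invertible disturbances because they give a connection no preferred direction. Cotler *et al.* (2019) use unitary disturbances of tensor networks for the same reason.

Every BBN with strictly positive tables arises from a determinate system of noisy mechanisms. For each node, draw its value independently for each configuration of its parents, according to its table. Every function of the parents then has positive probability, and the family of graphs of these functions is invariant.

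### 2.2 RECURSIVE SYSTEMS

**Definition 2 (initial mechanism)** *A noisy mechanism on a nominal space is* initial *if either*

- *each member has the form $\{x_j=c\}$ with $j\in Q$, where $j$ may depend on the member, or*
- *its members are the two sets $\{\beta\cdot b=c\}$ for a single $\beta\ne0$.*

*On an additive space, it is* initial *if each member is a coset of a subgroup of prime index.*

A member $C$ of an initial mechanism is, after a choice of coordinates, a space of the same kind and of dimension $n-1$. Every relabeling of $C$ extends to one of $X$. The *trace* of a set $R$ on $C$ is $R\cap C$.

**Definition 3 (recursive system)** *A system of $n$ noisy mechanisms on a space of dimension $n$ is* recursive *if $n=0$, or if some mechanism is initial and the traces of the others on each of its members form a recursive system.*

A recursive system is determinate, and it generates its solution by a *run*. An initial mechanism draws its error and fixes one quantity. The next mechanism is chosen from what has happened so far, before its own error is drawn. Each mechanism acts once, and no value is revised. This is a probability tree in the sense of Shafer (1996). A similar recursion characterizes causal process functions (Dourdent *et al.*, 2025).

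**Example:** Let $x,y\in\mathbb F_3$ satisfy $x+y=\mathcal E_1$ and $x-y=\mathcal E_2$. This system is determinate under shifts, and it is recursive in the quantities $x+y$ and $x-y$. It is not determinate under all relabelings, since the second equation may read $y$ as $-y$. □

**Example:** The binary system
$$x+y=\mathcal E_1,\qquad y+z=\mathcal E_2,\qquad x+y+z=\mathcal E_3$$
is determinate under all relabelings. It is a single block in Simon's ordering, and no equation fixes a variable. Parities therefore cannot be omitted from Definition 2. □

**Example:** Let $c,x,y$ be ternary. One mechanism sets $c$, and a second requires $x=y$. A third requires $x=0$ when $c=0$, and $y=0$ otherwise. The system is determinate under all relabelings. The coupling transmits from $x$ to $y$ in one context and from $y$ to $x$ in the others. It is a reversible mechanism of the kind studied by Druzdzel and van Leijen (2001). The order of the variables must therefore be allowed to vary between runs. □

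## 3 CAUSAL ORDER IN DETERMINATE SYSTEMS

We begin with two lemmas that serve both kinds of space. We then show that determinacy implies recursiveness on nominal spaces (Theorem 1) and on additive spaces (Theorem 2). Finally, we pass from runs to a fixed network (Theorem 3).

### 3.1 INDICES AND LOOPS

**Lemma 1 (index)** *In a determinate system with any number of noisy mechanisms, there are integers $r_i\ge2$ with $\prod_i r_i=|X|$ such that*
$$\Big|\bigcap_{i\in I}R_i\Big|=\frac{|X|}{\prod_{i\in I}r_i}$$
*for every set $I$ of mechanisms and every choice of members $R_i$.*

**Proof:** Let $P$ be this intersection, and let $P'$ be an intersection of members of the remaining mechanisms. Then $|gP\cap P'|=1$ for every $g\in\Gamma$. Averaging over $g$ gives $|P||P'|=|X|$. Hence $|P|$ does not depend on the members chosen. Taking $I=\{i\}$ shows that $r_i=|X|/|R_i|$ is an integer, and it is at least two because $R_i$ is proper. Averaging $|\bigcap_{i\in I}g_iR_i|$ over independent uniform $g_i$ gives the formula. Taking all mechanisms gives the product. □

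We call $r_i$ the *index* of mechanism $i$. Any members of all the other mechanisms intersect in a set of $r_i$ points, which we call a *complement* of $i$.

By Lemma 1, taking traces on a member of an initial mechanism gives a determinate system of noisy mechanisms with the same indices. To prove recursiveness by induction on $n$, it is therefore enough to find one initial mechanism.

The next lemma says that a linear loop with enough possible coefficients can be made singular.

**Lemma 2 (loop)** *Let $\alpha_1,\dots,\alpha_m$, with $m\ge2$, and a list of vectors $w$ form a basis of a space over $\mathbb F_p$. Suppose that replacing $\alpha_m$ by $\alpha_0$ also gives a basis. Let $\Lambda_1,\dots,\Lambda_m\subseteq\mathbb F_p$ each contain $0$ and have more than $(p+1)/2$ elements. Then there are $t_s\in\Lambda_s$ for which the vectors $\alpha_s+t_s\alpha_{s-1}$ $(1\le s\le m)$ and $w$ are linearly dependent.*

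**Proof:** Let $c_s$ be the coefficient of $\alpha_s$ in $\alpha_0$, so that $c_m\neq0$. Let $s\ge2$ be least with $c_s\ne0$. Put $t_r=0$ for $r>s$, and choose $t_r\ne0$ for $3\le r\le s$. Modulo all the listed vectors except the first, we have $\alpha_s\equiv\lambda t_2\alpha_1$, where $\lambda\ne0$ does not depend on $t_1$ or $t_2$. The first vector is then congruent to
$$\big(1+t_1(c_1+c_s\lambda t_2)\big)\alpha_1 .$$
The sets $\{-1/t_1: t_1\in\Lambda_1\setminus\{0\}\}$ and $\{c_1+c_s\lambda t_2:t_2\in\Lambda_2\}$ have sizes summing to more than $p$. They intersect, so the coefficient can be made zero. □

### 3.2 NOMINAL VARIABLES

For $\beta\in\mathbb F_2^B$ and $U\subseteq Q$, let $V_{\beta,U}$ be the span of the real functions
$$(-1)^{\beta\cdot b}\prod_{j\in U}u_j(x_j),\qquad\text{where }\sum_{c\in D_j}u_j(c)=0. \tag{1}$$
These spaces are irreducible, pairwise non-isomorphic representations of $\Gamma$. Their direct sum is the space of all real functions on $X$. The indicators of the members of a noisy mechanism span an invariant space, which is therefore a sum of some of the $V_{\beta,U}$. The pairs $(\beta,U)\ne(0,\emptyset)$ that occur are the *types* of the mechanism. We call $\beta$ the parity of the type and say that the type *covers* the variables in $U$.

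A *selection* is a non-empty set of mechanisms, each with one of its types. Its parity is the sum of the parities of these types. A variable is *loose* if exactly one of the types covers it. Similar expansions describe consistent processes (Oreshkov *et al.*, 2012; Baumeler & Wolf, 2016). Selections without loose variables correspond to the stopping sets of coding theory (Di *et al.*, 2002).

**Lemma 3 (selection)** *In a determinate system, every selection has a loose variable or a non-zero parity.*

**Proof:** Let $\mathbf E$ denote the uniform average on $X$. By Lemma 1,
$$\mathbf E\prod_{i\in I}\phi_i=\prod_{i\in I}\mathbf E\phi_i$$
when $\phi_i$ is the indicator of a member of mechanism $i$. By multilinearity, the identity holds on the spans of these indicators.

Suppose that a selection has parity zero and no loose variable. Take each $\phi_i$ of the form (1), with the selected type. For each covered variable, name three of its values $0,1,2$. Use the factor $\delta_0-\delta_1$ in one of the types that cover it, and $\delta_0-\delta_2$ in the others. These factors multiply to $\delta_0$. The left side of the identity is then positive, while the right side is zero. □

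Regard a type as a vector in $\mathbb F_2^n$. By Lemma 3, types of distinct mechanisms are linearly independent. A determinate system thus has at most $n$ mechanisms. On additive spaces, Lemma 1 gives the same bound. Simon's count therefore describes the systems that are divided into as many mechanisms as possible.

**Theorem 1 (ordering of nominal variables)** *A system of $n$ noisy mechanisms on a nominal space of dimension $n$ is determinate if and only if it is recursive.*

**Proof:** Let the system be determinate, with $n\ge1$, and assume the theorem in smaller dimensions. We must find an initial mechanism.

Suppose first that $B=\emptyset$. Choose one type from each mechanism. By Lemma 3, some variable is loose. Delete it and the mechanism that covers it, and repeat. The last remaining type covers only one variable. Since the choice of types was arbitrary, some mechanism has only types that cover one variable.

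The indicator of a member of that mechanism is a sum of functions of single variables. Two non-constant summands would produce at least three values, so the member has the form $\{x_j\in C\}$. Every set $\{x_j\in C'\}$ with $|C'|=|C|$ contains exactly one point of a fixed complement $P$. Since $0<|C|<|D_j|$, each value of $x_j$ occurs equally often in $P$. Hence $|C|=1$, and the mechanism is initial.

Now let $B\ne\emptyset$, and suppose that no mechanism is initial. Call a mechanism *small* if its index is two and *large* otherwise. Shrink each large mechanism to the orbit of one member that is not of the form $\{x_j=c\}$. The system remains determinate and has no initial mechanism.

*Step 1: there is a small mechanism.* Let $R$ be a member of a large mechanism, and let $d=|R|/|X|$. Then
$$\mathbf E(1_R-d)^3=d(1-d)(1-2d)\ne0.$$
The mechanism therefore has three types, not necessarily distinct, whose parities sum to zero. If all mechanisms are large, form the matrix over $\mathbb F_2$ whose $i$th row is the sum of three such types of mechanism $i$. Its columns in $B$ vanish. By multilinearity, however, its determinant is a sum of $3^n$ determinants equal to one. This is a contradiction.

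*Step 2: a small mechanism can be replaced by a parity.* Let $(\beta,U)$ be a type of a small mechanism, and let $\{x,x'\}$ be a complement of it. We have $\phi(x)+\phi(x')=0$ for $\phi=1_R-\frac12$ and every member $R$, hence for every $\phi\in V_{\beta,U}$. If $x_j\ne x_j'$ for some $j\in U$, a function of the form (1) can vanish at $x'$ and not at $x$, because $|D_j|\ge3$. So the two states agree on $U$, and their parities $\beta\cdot b$ must differ.

Consequently $\beta\ne0$, and replacing the mechanism by the two sets $\{\beta\cdot b=c\}$ preserves determinacy. We call $\beta$ a *parity of* the mechanism. Several replacements can be made in succession. By Lemma 3, parities of distinct small mechanisms are linearly independent.

*Step 3: the mechanisms that follow a parity.* Let $\alpha$ be a parity of a small mechanism $j$. Replace $j$ by $\alpha$. By induction, the traces of the other mechanisms on $\{\alpha\cdot b=0\}$ form a recursive system. Fix one run of it. Comparing indices shows that small mechanisms fix parities and large ones fix variables in $Q$. In particular, there are exactly $|B|$ small mechanisms, including $j$.

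Let $K$ be the set of mechanisms that act before any small one does, and let $Z$ be the set of variables that they fix. For $k\in K$, let $v(k)$ be the variable fixed by $k$, and let $Z_k$ be the set of those fixed earlier.

Consider the slices of $X$ on which $\alpha\cdot b$ and the variables in $Z_k$ are constant. On the slice reached by the run, every member of $k$ has a trace of the form $\{x_v=c\}$ with $v\in Q\setminus Z_k$. By invariance, the same holds on every slice. Therefore:

(∗) Every type of $k$ has parity $0$ or $\alpha$ and covers at most one variable outside $Z_k$.

Some type of $k$ covers $v=v(k)$. If there is such a type that also covers a variable in $Z_k$, choose one and call it $T_k$. Otherwise call $k$ a *root*.

A root has both $(0,\{v\})$ and $(\alpha,\{v\})$ as types. To see this, write the indicator of the member used in the run as $u(\alpha\cdot b,x_v)+h$, where $h$ does not depend on $x_v$ and each $u(a,\cdot)$ has mean zero. By the description of the slices, each $u(a,\cdot)$ is zero or of the form $\delta_c-1/|D_v|$, and $u(0,\cdot)\neq0$. The sum $u(0,\cdot)+u(1,\cdot)$ is non-zero because $|D_v|\ge3$. The difference is non-zero because the member would otherwise be $\{x_v=c\}$.

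Let $U\subseteq Z$ be non-empty. Start with the mechanisms that fix the variables in $U$. Whenever a non-root $k$ is included, give it the type $T_k$ and include the mechanisms that fix the other variables covered by $T_k$. The earliest mechanism included is a root. By choosing the types of the roots, we obtain for either $\varepsilon\in\{0,\alpha\}$ a selection $A(U,\varepsilon)$ with these properties:

- It has parity $\varepsilon$, covers all of $U$, and has no loose variable outside $U$.
- It uses only mechanisms in $K$. If $U\subseteq Z_k$, they all precede $k$.

*Step 4: the next small mechanism.* If $j$ were the only small mechanism, we would have $|B|=1$ and $Z=Q$. Since $j$ is not initial, it would have a type $(\alpha,U)$ with $U\ne\emptyset$. This type and $A(U,\alpha)$ would contradict Lemma 3.

The run therefore continues with a small mechanism $i\ne j$. On each slice determined by $\alpha\cdot b$ and the variables in $Z$, its members fix one and the same parity $\beta$, defined modulo $\alpha$. Its types thus have parity $\beta$ or $\beta+\alpha$ and cover only variables in $Z$. Choose $\beta$ to be a parity of $i$. Then:

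(∗∗) For each $t\in\mathbb F_2$, some selection consisting of $i$ and mechanisms in $K$ has parity $\beta+t\alpha$ and no loose variable.

Indeed, if a type of $i$ covers a non-empty set $U$, we add $A(U,0)$ or $A(U,\alpha)$ to it. Otherwise both $(\beta,\emptyset)$ and $(\beta+\alpha,\emptyset)$ are types, because $i$ is not initial.

*Step 5: different parities are followed by different mechanisms.* Carry out Step 3 for two distinct parities $\alpha$ and $\alpha'$, using primes for the second. We claim that $K\cap K'=\emptyset$.

Otherwise let $k$ be the first mechanism of $K$ that lies in $K'$. By (∗) for both runs, all its types have parity zero. It is therefore not a root in the first run, and $T_k=(0,U)$ covers $v(k)$ and some $z\in Z_k$. If $z\in Z'_k$, combine $A(\{z\},0)$ with $A'(\{z\},0)$. If not, (∗) gives $U\setminus\{z\}\subseteq Z'_k$, and we combine $T_k$, $A(\{z\},0)$, and $A'(U\setminus\{z\},0)$. By the choice of $k$, no mechanism is used twice. In either case we obtain a selection with parity zero and no loose variable, contrary to Lemma 3.

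*Step 6: closing a loop.* Step 4 leads from a pair $(j,\alpha)$ to a pair $(i,\beta)$. Iterate until a mechanism repeats, and discard the part before its first occurrence. We obtain pairs $(j_s,\alpha_s)$ for $0\le s\le m$, where $m\ge2$, $j_m=j_0$, and $j_1,\dots,j_m$ are distinct.

Replace each remaining small mechanism by one of its parities, and let $w$ list these. By Steps 2 and 3, both $(\alpha_1,\dots,\alpha_m,w)$ and $(\alpha_0,\dots,\alpha_{m-1},w)$ are bases of $\mathbb F_2^B$. Lemma 2, with $\Lambda_s=\mathbb F_2$, gives $t_s$ such that a non-empty subcollection of the vectors $\alpha_s+t_s\alpha_{s-1}$ and $w$ sums to zero.

Each of these vectors is the parity of a selection without loose variables, given by (∗∗) or by a replaced mechanism. By Step 5, these selections use disjoint sets of mechanisms. The union of those in the subcollection contradicts Lemma 3. □

### 3.3 ADDITIVE NOISE

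Shifts are far fewer than relabelings, and a different argument is needed. Let $R_1,\dots,R_n$ be subsets of an additive space $G$ of dimension $n$ whose families of translates form a determinate system. By Lemma 1, the indices are primes $p_1,\dots,p_n$. Write the character group $\hat G$ additively, and define the *spectrum*
$$S_i=\Big\{\chi\in\hat G\setminus\{0\}:\sum_{x\in R_i}\chi(x)\ne0\Big\}.$$
It is non-empty, since $1_{R_i}$ is not constant. A *transversal* is a choice of $\chi_i\in S_i$ for every $i$. A combination $\sum k_i\chi_i$ is *admissible* if each integer $k_i$ is zero or prime to $p_i$.

**Lemma 4 (independence)** *An admissible combination of a transversal is zero only if all its coefficients are zero.*

**Proof:** Let $P$ be a complement of $i$. We first show that
$$\sum_{x\in P}1_{R_i}(kx+a)=1\quad\text{for all }a\in G\text{ and all }k\text{ prime to }p_i. \tag{2}$$
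This is the standard dilation argument (see Tijdeman, 1995). For $k=1$ it is determinacy. Suppose that it holds for $k$, and let $\ell\ne p_i$ be prime. Let $L$ be the sum of the operators of translation by $kx$, over $x\in P$. Then $L^\ell1_{R_i}=p_i^{\ell-1}\equiv1\pmod\ell$. Modulo $\ell$, the operator $L^\ell$ is the corresponding sum for $\ell k$. The sums in (2) for $\ell k$ are therefore at least one. Their average over $a$ is one, so all equal one. This proves (2) for positive $k$, and adding multiples of $|G|$ covers negative $k$.

By (2), replacing $R_i$ by $\{x:kx+a\in R_i\}$ preserves determinacy and the indices. Make such replacements successively for the set $I\ne\emptyset$ of indices with $k_i\ne0$. Lemma 1 shows that
$$\sum_{x\in G}\prod_{i\in I}1_{R_i}(k_ix+a_i)$$
does not depend on the $a_i$. Multiplying by $\prod_{i\in I}\chi_i(a_i)$ and summing over the $a_i$ must give zero. If $\sum k_i\chi_i=0$, it gives instead $|G|\prod_{i\in I}\sum_{y\in R_i}\chi_i(y)\ne0$. □

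**Lemma 5 (vector spaces)** *If $G=\mathbb F_p^n$ with $n\geq1$, some $R_i$ is an affine hyperplane.*

**Proof:** We use the theorem of Rédei and Megyesi (Rédei, 1973; Lovász & Schrijver, 1981): for an odd prime $p$, a function $\mathbb F_p\to\mathbb F_p$ that is not affine has at least $(p+3)/2$ distinct difference quotients. We also use the fact that a non-empty sum of at most $p$ complex $p$th roots of unity vanishes only if it contains each root once.

For $n=1$, the set $R_1$ is a point. Let $n\ge2$, argue by induction, and suppose that no $R_i$ is a hyperplane. Identify $\alpha\in\mathbb F_p^n$ with the character $\omega^{\alpha\cdot x}$, where $\omega=e^{2\pi\sqrt{-1}/p}$. By Lemma 4, every transversal is a basis.

Let $\alpha\in S_j$, and let $P$ be a complement of $j$. The Fourier transform of (2) with $k=1$ gives $\sum_{x\in P}\omega^{\alpha\cdot x}=0$. So $\alpha\cdot x$ takes each value once on $P$, and $R_j$ can be replaced by $\{\alpha\cdot x=0\}$.

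There is then an $i\ne j$ such that every slice $R_i\cap\{\alpha\cdot x=c\}$ is a hyperplane of $\{\alpha\cdot x=c\}$. Otherwise, translating one exceptional slice of each set into $\{\alpha\cdot x=0\}$ would contradict the induction hypothesis. Write the slices as $\beta_c\cdot x=\gamma_c$. Take the $\beta_c$ in a fixed linear complement of $\alpha$, scaled so that proportional ones are equal. Put $\beta=\beta_0$ and $\Delta=\{c:\beta_c=\beta\}$. Then
$$\sum_{x\in R_i}\omega^{(\beta+t\alpha)\cdot x}=p^{n-2}\sum_{c\in\Delta}\omega^{\gamma_c+tc}.$$

If $\Delta\ne\mathbb F_p$, this sum is non-zero for every $t$. If $\Delta=\mathbb F_p$, the function $c\mapsto\gamma_c$ is not affine, since $R_i$ is not a hyperplane. In that case $p$ is odd, and the sum is non-zero whenever $-t$ is a difference quotient of this function. In both cases, there is $\alpha'\in S_i$ such that $\alpha'+t\alpha\in S_i$ for more than $(p+1)/2$ values of $t$.

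Iterate the passage from $(j,\alpha)$ to $(i,\alpha')$ until an index repeats, as in Step 6 above. Let $w$ consist of one element from each spectrum outside the loop. Lemma 2 produces a linearly dependent transversal, which is a contradiction. □

For a general group, we shall find a subsystem to which Lemma 5 applies. Fix a transversal $\tau=(\chi_i)$. By Lemma 4 and counting, each element of $\hat G$ is uniquely a *digit sum* $\sum k_i\chi_i$ with $0\le k_i<p_i$.

Let $H_I$ be the subgroup generated by the $\chi_i$ with $i\in I$. Call $I$ *closed* if $|H_I|=\prod_{i\in I}p_i$, that is, if the digit sums over $I$ form a subgroup. Closed sets play the part of Simon's self-contained subsets. If $I$ and $I'$ are closed, uniqueness of digits shows that $I\cap I'$ is closed and that $H_{I\cap I'}=H_I\cap H_{I'}$. Comparing orders then shows that $I\cup I'$ is closed.

Hajós's theorem (1941) concerns sets $\{0,h_k,\dots,(m_k-1)h_k\}$ of $m_k\ge2$ elements in a finite abelian group. It states that if every group element is uniquely a sum of one element from each set, then one of the sets is a subgroup. Applied to $H_{I'}/H_I$, it gives:

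(H) If $I\subsetneq I'$ are closed, some $k\in I'\setminus I$ satisfies $p_k\chi_k\in H_I$. Equivalently, $I\cup\{k\}$ is closed.

Let $M_i$ be the largest closed set that does not contain $i$, and put $N_i=H_{M_i}$. Neither depends on the choice of $\chi_i$.

**Lemma 6 (elimination)** *Let $L$ be closed, let $i\in L$, and put $L_0=L\cap M_i$. Then $L_0\cup\{i\}$ is closed, and every $g\in H_L\setminus H_{L_0\cup\{i\}}$ is an admissible combination over $L\setminus\{i\}$. Consequently, $S_i\subseteq H_{M_i\cup\{i\}}$.*

**Proof:** By (H), we can list $L\setminus L_0$ as $k_1,k_2,\dots$ so that each set $L_m=L_0\cup\{k_1,\dots,k_m\}$ is closed. For $k\ne i$ in this list, $p_k\chi_k\notin H_{L_0}$, since otherwise $k\in M_i$. Hence $k_1=i$.

Work modulo $H_{L_0}$, and let $\bar H_m$ be the image of $H_{L_m}$. Call an element *good* if it is zero or lies outside the group $\bar H_1$, which has prime order. We show by induction that each good element of $\bar H_m$ is an admissible combination over $k_2,\dots,k_m$. This is clear for $m=1$.

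Let $m\ge2$, $k=k_m$, and $g\in\bar H_m\setminus\bar H_{m-1}$. Write $g=u\chi_k+h$, with $0<u<p_k$ and $h\in\bar H_{m-1}$. The element $v=p_k\chi_k$ of $\bar H_{m-1}$ is non-zero. Some $h+tv$ is good: if $h$ itself is not, take $t=1$ when $v\notin\bar H_1$, and solve $h+tv=0$ when $v\in\bar H_1$. Now
$$g=(u-tp_k)\chi_k+(h+tv)$$
completes the induction. The remainder in $H_{L_0}$ is a digit sum over $L_0$.

For the last assertion, take $L=\{1,\dots,n\}$. An element of $S_i$ outside $H_{M_i\cup\{i\}}$ would be an admissible combination of the other $\chi_k$, contrary to Lemma 4. □

**Lemma 7 (exchange)** *Let $\chi_i$ and $\chi'\in S_i$ both have order $p_i$. Let $\tau'$ be obtained from $\tau$ by replacing $\chi_i$ with $\chi'$, and use primes for its subgroups. For $k\ne i$:*

1. *If $\chi'\in N_k$, then $N'_k=N_k$.*
2. *If $\chi'\notin N_k$, then $N_k\cap N'_k\subseteq N_i$.*

**Proof:** The set $\{i\}$ is closed for both transversals, so $i\in M_k$ and $i\in M'_k$.

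If $\chi'\in N_k$, the characters of $\tau'$ indexed by $M_k$ generate a subgroup of $N_k$ with at least $|N_k|$ elements. So $M_k$ is closed for $\tau'$, and $N_k\subseteq N'_k$. In particular $\chi_i\in N'_k$, and symmetry gives equality.

Now let $\chi'\notin N_k$, and suppose that the second assertion fails. Let $L_0$ be the largest closed set avoiding $i$ and $k$, which is the same for both transversals. Choose a $\tau$-closed set $L$ and a $\tau'$-closed set $L'$, both containing $L_0\cup\{i\}$ and avoiding $k$, such that
$$H_L\cap H'_{L'}\not\subseteq N_i$$
and $|L|+|L'|$ is least. Note that $L\cap M_i=L'\cap M_i=L_0$.

Suppose that some $l\notin L_0\cup\{i\}$ lies in both sets. By (H), build each set from $L_0\cup\{i\}$ one index at a time, and stop just before $l$. The subgroups of the two smaller closed sets both contain $p_l\chi_l$. This element is outside $N_i$, because $l\notin M_i\cup\{i\}$. That contradicts minimality, so $L\cap L'=L_0\cup\{i\}$.

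Take $g\in(H_L\cap H'_{L'})\setminus N_i$. By Lemma 6, the groups $H_{M_i\cup\{i\}}$ and $H'_{M_i\cup\{i\}}$ coincide. Call this group $W$.

If $g\in W$, then $g$ lies in $H_{L_0\cup\{i\}}$ and in $H'_{L_0\cup\{i\}}$. Each contains $H_{L_0}$ with prime index, so each equals $H_{L_0}+\langle g\rangle$. This gives $\chi'\in N_k$, a contradiction.

If $g\notin W$, Lemma 6 expresses $g$ admissibly over $L\setminus\{i\}$ and over $L'\setminus\{i\}$. Subtract the two expressions, and rewrite the part over $L_0$ as a digit sum. The result is an admissible combination equal to zero. It has a non-zero coefficient, because $g\notin H_{L_0}$. This contradicts Lemma 4. □

**Theorem 2 (ordering under additive noise)** *Let $G$ be a finite abelian group whose order is a product of $n$ primes. A system of $n$ noisy mechanisms on $G$ is determinate if and only if it is recursive. In particular, if $n\ge1$ and all translates of $n$ proper subsets have exactly one common point, then one of the subsets is a coset of a subgroup of prime index.*

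**Proof:** It suffices to prove the last sentence. Indeed, if no mechanism were initial, we could choose from each a member that is not such a coset.

Let $J$ be the set of indices $i$ for which every element of $S_i$ has order $p_i$. For each $a\notin J$, fix $\chi_a\in S_a$ with $p_a\chi_a\ne0$. We consider only transversals that contain these characters. Each defines a directed graph on $\{1,\dots,n\}$, with an arc $i\to k$, for $k\ne i$, if

- $i\in J$ and $S_i\not\subseteq N_k$, or
- $i\notin J$ and $\chi_i\notin N_k$.

We claim that no vertex $a\notin J$ lies on a cycle.

An arc $a\to j$ implies $a\notin M_j$. The closed set $M_j\cup\{j\}$ then avoids $a$, so Lemma 6 gives
$$N_j\subseteq N_a\quad\text{and}\quad S_j\subseteq N_a.$$
The second inclusion excludes an arc $j\to a$. The first shows that a path $i\to a\to j$ can be shortened to $i\to j$.

Suppose that the claim fails. Over all transversals, take a shortest cycle through a vertex outside $J$, say $a\to j_1\to\dots\to j_m\to a$. By the preceding paragraph, $m\ge2$ and $j_1\in J$. Choose $\chi'\in S_{j_1}\setminus N_{j_2}$ and exchange it for $\chi_{j_1}$.

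By minimality, $j_1$ has no arc to $j_3,\dots,j_m$ or $a$. Part 1 of Lemma 7 shows that the subgroups $N_l$ of these vertices do not change. The path from $j_2$ to $a$ therefore survives the exchange. Minimality also gives $\chi_a\in N_{j_2}$, while $\chi_a\notin N_{j_1}$. Part 2 gives $\chi_a\notin N'_{j_2}$. The new graph has an arc $a\to j_2$ and hence a shorter cycle. This proves the claim.

Fix a transversal and a strongly connected component $C$ with no outgoing arcs. Every $a\notin J$ has an outgoing arc. Otherwise $\chi_a\in\bigcap_{k\ne a}N_k$, so that $\{a\}$ would be closed and $p_a\chi_a=0$. By the claim, it follows that $C\subseteq J$. For $i\in C$, we have
$$S_i\subseteq\bigcap_{k\notin C}N_k\subseteq H_C.$$

Choose a prime $p$ such that $C_p=\{i\in C:p_i=p\}$ is non-empty. The group $H_C$ is a direct sum of cyclic groups of prime order, so $S_i\subseteq H_{C_p}\cong\mathbb F_p^{|C_p|}$ for $i\in C_p$. These sets $R_i$ are therefore unions of cosets of the annihilator $G_0$ of $H_{C_p}$. By Lemma 1, any translates of them intersect in exactly one coset of $G_0$. Lemma 5, applied to $G/G_0\cong\mathbb F_p^{|C_p|}$, shows that one of them is a coset of a subgroup of index $p$. □

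### 3.4 BAYESIAN BELIEF NETWORKS

We return to nominal variables. A *cell* is a non-empty subset of $X$ obtained by fixing some variables and parities. A mechanism is a *switch* if, on some cell, all its traces have the form $\{x_j=c\}$ for non-binary variables not fixed by the cell, and at least two different $j$ occur. The third example of Section 2.2 contains a switch. This is a property of a single mechanism, and a mechanism that involves at most one non-binary variable never has it.

**Theorem 3 (emergence of a BBN)** *Consider $n$ equations in $n$ nominal variables, with independent errors, that form a determinate system of noisy mechanisms. Suppose that either*

1. *no mechanism is a switch, as is the case when all variables are binary, or*
2. *the $i$th equation has the form $x_i=h_i(x_{-i},\mathcal E_i)$ for every $i$, where $x_{-i}$ denotes the other variables.*

*Then there are variables $y_1,\dots,y_n$, obtained by an invertible linear change of the binary variables and a reordering, and a numbering of the mechanisms, such that the $i$th equation is almost surely equivalent to*
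$$y_i=g_i(y_1,\dots,y_{i-1},\mathcal E_i). \tag{3}$$
*The solution is distributed according to a BBN on these variables, whose $i$th table is supplied by the $i$th mechanism alone.*

**Proof:** By Theorem 1, the system is recursive. Fix one run, and number the mechanisms in the order in which they act. At each step, the traces of the acting mechanism all fix the same quantity $y_i$. For parities, this is part of Definition 2. For non-binary variables, it follows directly from the first hypothesis.

Under the second hypothesis, the large mechanisms are those whose own variables are non-binary. Inductively, the earlier large mechanisms have fixed their own variables, so the variable of the next large mechanism is still free. Each trace of that mechanism determines its own variable as a function of the others and has the form $\{x_j=c\}$. Hence $x_j$ is its own variable.

The run ends at a single state, so the $y_i$ consist of all non-binary variables and a basis of parities. Relabelings act transitively on the cells determined by $y_1,\dots,y_{i-1}$, and they permute the level sets of $y_i$. Every member of mechanism $i$ therefore meets every such cell in a level set of $y_i$. This is (3). By independence,
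$$Pr(y)=\prod_{i=1}^n Pr\big(g_i(y_1,\dots,y_{i-1},\mathcal E_i)=y_i\big).$$
This is the factorization of a BBN in which the parents of $y_i$ are the variables on which $g_i$ depends. □

Replacing the $i$th equation by $y_i=c$ replaces the $i$th factor by a point mass and leaves the others unchanged. The network thus predicts these changes in structure by the usual rule.

When no variable is binary, no change of variables is involved. The structure matrix of the original equations, recording the variables on which each actually depends, is triangular up to permutations. Simon's ordering then gives the graph of the network. Under the hypotheses of Theorem 3, the acyclicity assumed by Druzdzel and Simon is a consequence.

## 4 CONCLUSION

A full set of finite mechanisms that remains uniquely solvable under relabeling noise must act in sequence. The functional form of the equations and the order in which they act both follow from conditions stated without arrows. On nominal spaces, parity and switching are the only sources of departure from a fixed BBN on the original variables.

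The hypotheses mark the limits of the result. Noise is needed, since arbitrary sets can happen to meet in one point. The count is also needed. On four ternary variables, a perfect Hamming code and a ball of radius one meet in exactly one point under all relabelings, yet neither fixes any variable. The unordered deterministic processes of Baumeler and Wolf likewise contain a single mechanism that sets several variables at once. Finally, Theorem 2 does not extend to real variables. The system $x=\frac12\sin y$, $y=\frac12\sin x$ has a unique solution under all shifts of its two curves, by contraction, and neither curve is a line.

Whether given equations describe parts of the world that can be disturbed separately remains an empirical matter. The theorems also require unique solvability with probability one. We do not know what remains true, uniformly in the number of variables, when a small probability of failure is allowed.
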